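# Regularized Neural Nets vs. their Induced Kernel: A Short Proof of the Sample Complexity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Lee, Liu and Ma exhibited a distribution in $d$ dimensions on which an $\ell_2$-regularized two-layer relu net generalizes from $O(d)$ samples, whereas every classifier built from the Neural Tangent Kernel (NTK) needs $\Omega(d^2)$. We give a short proof of this theorem at full strength. The original lower bound rests on a sharp estimate for the smallest singular value of a random matrix with dependent entries. We show that no such estimate is needed. One pass of Gram–Schmidt proves that every kernel predictor is nearly uncorrelated with the label, and comparing its first two absolute moments turns this into classification error. The upper bound follows by evaluating the training objective at a single four-neuron network. The argument also lowers the failure probability from $d^{-5}$ to $e^{-\Omega(d)}$.

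## 1 Introduction

A very wide neural net, trained from a suitable initialization without regularization, behaves like a kernel method for its NTK [8]. Wei, Lee, Liu and Ma [18] showed that this description can miss a factor of $d$ in sample complexity once weight decay is added. Their example is an XOR of two coordinates, hidden among $d-2$ coordinates of noise.

**Theorem 1.1** (Informal version of Theorem 2.1; due to [18]). *On the noisy XOR distribution, with fewer than $cd^2$ samples, every linear combination of the NTK functions centered at the training points has constant test error. A global minimizer of the weakly regularized logistic loss has test error $O(\sqrt{d/n})$ with $n$ samples.*

The lower bound is the harder half. It concerns the 0-1 loss, holds for all coefficient vectors at once, and holds with high probability up to a constant multiple of $d^2$ samples. The only earlier proof of this full statement that we know is the one in [18], which has five steps:

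1. Symmetrize over the four XOR patterns, using second-order estimates for both components of the kernel.
2. Approximate the kernel by a polynomial of degree four.
3. Isolate the quadratic term through a positivity lemma for mixed moments on the cube.
4. Bound the smallest singular value of a matrix of random tensor squares. This invokes a random matrix theorem [16], whose hypothesis is checked by the Hanson–Wright inequality.
5. Obtain anti-concentration from hypercontractivity.

We keep the ideas in steps 2 and 5. Steps 1 and 3 disappear after a change of variables that makes the label a monomial on the cube. Step 4, the deepest, is replaced by a Gram–Schmidt computation that we give in full. Apart from the closed form of the kernel, the lower bound cites two textbook inequalities: hypercontractivity and concentration for separately convex functions. Hypercontractivity alone suffices for the original probability $1-d^{-5}$ (Remark B.3).

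For the upper bound, [18] first proves that weak regularization approximately maximizes the normalized margin. In Section 3 we replace this by one direct comparison. The general max-margin theorem and the optimization theorem of [18] are separate results, which we neither use nor reprove.

### 1.1 Additional Related Work

Dimension counting gives very short lower bounds for kernel methods under the squared loss; see Hsu [7], Kamath et al. [10] and Abbe et al. [1]. Part (b) of our Lemma B.1 is a high-probability form of that count for one fixed target. The count itself controls an average squared error and does not bound classification error. Kamath et al. [10] discuss obstacles to general bounds for the 0-1 loss. Ghorbani et al. [6] and Mahankali et al. [12] prove squared-loss bounds for inner-product kernels on the sphere. The latter work with a single harmonic degree, as we do on the cube.

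Leave-one-out distances are a standard way to show that random tensors are far from linearly dependent; see Vershynin [17]. Part (a) of Lemma B.1 follows this approach. The use of separate convexity for tensor concentration appears in [17, Remark 1.7], and is credited there to Rudelson.

Comparing a regularized minimizer with a scaled separator goes back to Rosset et al. [15] and also underlies the margin results of [18]. Section 3 is a pared-down form of that argument. Ji and Telgarsky [9] show that $\tilde O(d^2)$ samples suffice for the NTK on the present distribution, so the exponent in the lower bound is tight. Barzilai [2] gives a distribution-free separation between learned and fixed features for a different class of targets.

### 1.2 Notation

Subscripts index training examples, and $x[a]$ is the $a$-th coordinate of $x$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the coordinatewise product, and $[t]_+=\max(t,0)$. For a function $g$ of a random input, $\|g\|_q=(\mathbb E|g|^q)^{1/q}$. The letters $c,c',C,C_0$ denote positive universal constants.

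## 2 Sample Complexity of the Regularized Net vs. the NTK

We recall the setting of [18]. Let $d\ge3$. Under the distribution $\mathcal D$, the pair $(x[1],x[2])$ is uniform on $\{(\pm1,0),(0,\pm1)\}$, and the other coordinates are independent uniform signs. The label is $y=|x[1]|-|x[2]|$. The training set consists of $n\ge1$ independent draws $(x_i,y_i)$, and

$$\operatorname{err}(f)=\Pr_{(x,y)\sim\mathcal D}[\,yf(x)\le0\,].$$

A network of width $m$ with parameters $\Theta=(w_j,u_j)_{j\le m}$ computes $f^{\rm NN}(x;\Theta)=\sum_jw_j[u_j^\top x]_+$. Let $\Theta_\lambda$ be any global minimizer of

$$L_\lambda(\Theta)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_if^{\rm NN}(x_i;\Theta)}\bigr)+\lambda\|\Theta\|_F^2 .$$

A minimizer exists for $\lambda>0$, since $L_\lambda$ is continuous and coercive.

For independent $w\sim\mathcal N(0,r_w^2)$ and $u\sim\mathcal N(0,r_u^2I)$, the NTK and its predictors are

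$$K(x,x')=\mathbb E\bigl[w^2\,\mathbf 1(u^\top x\ge0)\,\mathbf 1(u^\top x'\ge0)\,x^\top x'+[u^\top x]_+[u^\top x']_+\bigr],$$

$$f^{\rm kernel}(x;\beta)=\sum_{i=1}^n\beta_iK(x_i,x).$$

The following is Theorem 2.1 of [18], with an explicit range of $\lambda$ and a smaller failure probability. It is proved in Appendix B.

**Theorem 2.1.** *There are universal constants $c,c'>0$ for which the following hold.*

*(i) If $n\le cd^2$, then with probability at least $1-e^{-c'd}$, for all scales $r_w,r_u\ge0$ and all $\beta\in\mathbb R^n$,*

$$\operatorname{err}\bigl(f^{\rm kernel}(\cdot\,;\beta)\bigr)\ge10^{-5}.$$

*(ii) For every $n$, with probability at least $1-e^{-2d}$, for all $m\ge4$, all $0<\lambda\le n^{-2}$ and all minimizers $\Theta_\lambda$,*

$$\operatorname{err}\bigl(f^{\rm NN}(\cdot\,;\Theta_\lambda)\bigr)\le73\sqrt{d/n}.$$

*When $n\le cd^2$, both conclusions hold together with probability at least $1-d^{-5}$.*

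*Proof idea for the upper bound:* Four neurons compute the label exactly. Scaling them gives a small value of $L_\lambda$, which bounds both the norm of the minimizer and the number of examples on which its margin is small.

*Proof idea for the lower bound:* In suitable coordinates, the label is one of the $N=\binom d2$ quadratic monomials on the cube. Up to a small remainder, a kernel predictor is a polynomial of degree four. Its quadratic coefficients are comparable to the coordinates of a vector in the span of $n$ random vectors of $\mathbb R^N$. Each of these vectors adds about $1/N$ to the squared projection of the label direction onto the span. For small $n/N$, the predictor is therefore nearly uncorrelated with the label. A low-degree polynomial with this property has the wrong sign on a constant fraction of the cube.

## 3 Weak Regularizer Gives a Large Margin on Most Examples

The upper bound needs only that the minimizer has a constant normalized margin on most of the training set. Let $\mathcal H_B$ be the class of two-layer relu networks, of any width, with $\sum_j|w_j|\|u_j\|\le B$.

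**Lemma 3.1.** *Let $m\ge4$, $0<\lambda\le1/e$ and $T=\log(1/\lambda)$. For every training set in the support of $\mathcal D$, the function $h=(2/T)f^{\rm NN}(\cdot\,;\Theta_\lambda)$ belongs to $\mathcal H_9$. The fraction of examples with $y_ih(x_i)<1$ is at most $36\lambda^{1/4}$.*

The reason is that margin $T$ on every example can be had at a total cost of order $\lambda T$. In contrast, an example with margin below $T/2$ has loss at least of order $\sqrt\lambda$. The proof is in Appendix C.

## 4 Conclusion

The gap between the regularized net and its NTK can be proved without singular value estimates and without convergence to the maximum margin. The lower bound uses only two properties of the sample: each quadratic feature vector is far from the span of the others, and their joint span is nearly orthogonal to the label. We have not optimized the constants, and it would be interesting to find the best error the kernel can reach when $d\ll n\ll d^2$.

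## A Standard Inequalities

In the first two facts, $z$ is uniform on $\{\pm1\}^d$.

**Fact A.1** (Hypercontractivity [3]; [14, Theorem 9.21]). *If $g(z)$ is a polynomial of degree at most $k$ and $q\ge2$, then $\|g\|_q\le(q-1)^{k/2}\|g\|_2$.*

**Fact A.2** (Ledoux [11]; [4, Theorem 6.10], rescaled from $[0,1]^d$). *Let $F:[-1,1]^d\to\mathbb R$ be convex in each coordinate separately and $L$-Lipschitz for the Euclidean norm. Then $\Pr[F(z)>\mathbb EF(z)+\tau]\le e^{-\tau^2/(8L^2)}$ for all $\tau>0$.*

For a function class $\mathcal H$, let $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(x_i)$, where the $\sigma_i$ are independent uniform signs.

**Fact A.3** (Rademacher bound and contraction [13, Theorem 3.3 and Lemma 5.7]). *If $\ell:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $\mathfrak R_n(\ell\circ\mathcal H)\le L\,\mathfrak R_n(\mathcal H)$. If moreover $\ell$ takes values in $[0,1]$, then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

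$$\mathbb E\,\ell(yh(x))\le\frac1n\sum_i\ell(y_ih(x_i))+2L\,\mathfrak R_n(\mathcal H)+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

## B Proofs for Section 2

### B.1 Lower Bound for the NTK

Encode an input $x$ by

$$z=(x[1]+x[2],\;x[1]-x[2],\;x[3],\dots,x[d]).$$

Under $\mathcal D$, the vector $z$ is uniform on $\{\pm1\}^d$ and $y=z[1]z[2]$. Put $N=\binom d2$ and

$$v(z)=(z[a]z[b])_{a<b}\in\mathbb R^N .$$

On the cube, $\|v(z)\|^2=N$ and $\mathbb E\,v(z)v(z)^\top=I$. Write $v_i=v(z_i)$, and for $\beta\in\mathbb R^n$ write

$$s=\sum_{i=1}^n\beta_iv_i .$$

The coordinate $s[12]$ corresponds to the label. We use two lemmas about $s$. The first concerns only the random sample.

**Lemma B.1.** *Let $0<\varepsilon\le1/16$ and $n\le\varepsilon N$. With probability at least $1-ne^{-N/(512d)}-e^{-\varepsilon\sqrt N}$, every $\beta\in\mathbb R^n$ satisfies*

$$\text{(a)}\quad\max_i|\beta_i|\le\sqrt{2/N}\,\|s\|,\qquad\qquad\text{(b)}\quad|s[12]|\le6\sqrt\varepsilon\,\|s\| .$$

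The second holds for every training set. Its expectations are over a test point.

**Lemma B.2.** *If $r_u>0$, then a positive multiple $f$ of $f^{\rm kernel}(\cdot\,;\beta)$ can be written as $f=p+R$, where $p$ is a polynomial in $z$ of degree at most four and*

$$\|p\|_2\ge\|s\|,\qquad|\mathbb E[yp]|\le3\,|s[12]|,\qquad\|R\|_2\le\frac Cd\sum_i|\beta_i| .$$

*The constant $C$ does not depend on $r_w$ or $r_u$.*

**Proof of Theorem 2.1(i).** If $r_u=0$, the predictor is linear in $x$. Since $(x,y)$ and $(-x,y)$ have the same law, its error is at least $1/2$. If $\beta=0$, the error is $1$. So assume $r_u>0$ and $\beta\ne0$.

Fix a universal $\varepsilon>0$ with $18\sqrt\varepsilon\le10^{-3}$ and $C\varepsilon\le10^{-3}$. Suppose $n\le\varepsilon N$ and that the event of Lemma B.1 holds. By (a), $s\ne0$, so $p\ne0$ and we may rescale $\beta$ to have $\|p\|_2=1$. Then $\|s\|\le1$. Since $\sqrt{2N}\le d$, the two lemmas give

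$$|\mathbb E[yp]|\le18\sqrt\varepsilon\le10^{-3},\qquad\|R\|_2\le\frac Cd\,\varepsilon N\sqrt{2/N}\le10^{-3}.$$

Fact A.1 gives $\|p\|_4\le9$. Hölder's inequality $\|p\|_2^3\le\|p\|_1\|p\|_4^2$ then gives $\|p\|_1\ge1/81$. Hence

$$2\,\mathbb E\bigl[|f|\,\mathbf 1(yf\le0)\bigr]=\mathbb E|f|-\mathbb E[yf]\ge\|p\|_1-|\mathbb E[yp]|-2\|R\|_2\ge\frac1{81}-\frac3{1000}.$$

By Cauchy–Schwarz, the left side is at most $2\|f\|_2\sqrt{\operatorname{err}(f)}\le2.002\sqrt{\operatorname{err}(f)}$. Therefore $\operatorname{err}(f)\ge10^{-5}$.

Finally, $N\ge d^2/3$, so $n\le cd^2$ implies $n\le\varepsilon N$ whenever $c\le\varepsilon/3$. The failure probability in Lemma B.1 is at most $e^{-c'd}$ once $d$ exceeds a universal constant. Because $1\le n\le cd^2$ forces $d\ge c^{-1/2}$, we can ensure this by decreasing $c$. ∎

It remains to prove the two lemmas.

**Proof of Lemma B.1.** *(a)* Fix an orthogonal projection $P$ on $\mathbb R^N$ of rank at most $n$, and let $F(z)=\|Pv(z)\|$ on $[-1,1]^d$. Since $v$ is affine in each coordinate, $F$ is convex in each coordinate. It is $2\sqrt d$-Lipschitz, because

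$$\|v(z)-v(z')\|\le\|zz^\top-z'z'^\top\|_F\le(\|z\|+\|z'\|)\,\|z-z'\| .$$

Also $\mathbb EF\le\sqrt{\operatorname{tr}P}\le\sqrt N/4$. By Fact A.2,

$$\Pr\bigl[\|Pv(z)\|^2>N/2\bigr]\le\Pr\bigl[F>\mathbb EF+\sqrt N/4\bigr]\le e^{-N/(512d)} .\tag{B.1}$$

For each $i$, condition on the other examples and let $P$ project onto the span of their vectors $v_j$. A union bound shows that, with probability at least $1-ne^{-N/(512d)}$,

$$\operatorname{dist}\bigl(v_i,\operatorname{span}\{v_j:j\ne i\}\bigr)^2\ge N/2\qquad\text{for every }i.\tag{B.2}$$

On this event $\|s\|\ge|\beta_i|\sqrt{N/2}$ for all $\beta$ and $i$, which is (a).

*(b)* Let $e_{12}\in\mathbb R^N$ be the basis vector of the pair $\{1,2\}$. Let $Q_i$ project onto the orthogonal complement of $v_1,\dots,v_{i-1}$, and set $g_i=\langle Q_ie_{12},v_i\rangle$. On the event (B.2), the Gram–Schmidt vectors $Q_iv_i$ form an orthogonal basis of $\operatorname{span}\{v_1,\dots,v_n\}$, with $\|Q_iv_i\|^2\ge N/2$. If $\Pi$ projects onto this span, then $s[12]=\langle\Pi e_{12},s\rangle$ and

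$$\|\Pi e_{12}\|^2=\sum_i\frac{\langle e_{12},Q_iv_i\rangle^2}{\|Q_iv_i\|^2}\le\frac2N\sum_ig_i^2 .$$

It therefore suffices to show that $\Pr[\sum_ig_i^2>18\varepsilon N]\le e^{-\varepsilon\sqrt N}$. We bound this probability without conditioning on (B.2).

Let $\mathbb E_i$ denote expectation given $z_1,\dots,z_{i-1}$. Given these, $g_i$ is a quadratic polynomial in $z_i$, with $\mathbb E_ig_i^2=\|Q_ie_{12}\|^2\le1$ and $|g_i|\le\sqrt N$. For $k\ge1$, Fact A.1 with $q=k+1$ yields

$$\mathbb E_ig_i^{2k}\le N^{(k-1)/2}\,\mathbb E_i|g_i|^{k+1}\le N^{(k-1)/2}k^{k+1}.$$

Using $k^k/k!\le3^k$ and $\sum_{k\ge1}k3^{-k}=3/4$, we obtain

$$\mathbb E_i\exp\Bigl(\frac{g_i^2}{9\sqrt N}\Bigr)\le1+\frac1{\sqrt N}\sum_{k\ge1}\frac{k^{k+1}}{9^k\,k!}\le e^{1/\sqrt N}.$$

Conditioning successively gives $\mathbb E\exp\bigl(\sum_ig_i^2/(9\sqrt N)\bigr)\le e^{n/\sqrt N}\le e^{\varepsilon\sqrt N}$. By Markov's inequality,

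$$\Pr\Bigl[\sum_ig_i^2>18\varepsilon N\Bigr]\le e^{\varepsilon\sqrt N-2\varepsilon\sqrt N}=e^{-\varepsilon\sqrt N}.\qquad∎$$

**Proof of Lemma B.2.** Let $D=d-1$, the squared norm of every input. In the new coordinates, $x^\top x'/D=t(z\odot z')$, where

$$t(z)=\sum_a\alpha_az[a],\qquad\alpha_1=\alpha_2=\frac1{2D},\qquad\alpha_a=\frac1D\quad(a\ge3).$$

Note that $|t|\le1$ and $\|t\|_2^2=\sum_a\alpha_a^2\le1/D$.

For inputs at angle $\theta$, the arc-cosine formulas [5] state that

$$\Pr[u^\top x\ge0,\ u^\top x'\ge0]=\frac{\pi-\theta}{2\pi},\qquad\mathbb E\,[u^\top x]_+[u^\top x']_+=\frac{r_u^2D}{2\pi}\bigl(\sin\theta+(\pi-\theta)\cos\theta\bigr).$$

So $K(x,x')$ is a fixed positive multiple of $\kappa(x^\top x'/D)$, where

$$\kappa(t)=t\Bigl(\frac\pi2+\arcsin t\Bigr)+\rho\sqrt{1-t^2},\qquad\rho=\frac{r_u^2}{r_w^2+r_u^2}\in[0,1].$$

The Taylor polynomial of $\kappa$ of degree four is

$$\kappa_4(t)=\rho+\frac\pi2t+A_2t^2+A_4t^4,\qquad A_2=1-\frac\rho2\in\Bigl[\frac12,1\Bigr],\quad A_4=\frac16-\frac\rho8\in\Bigl[0,\frac16\Bigr].$$

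The functions $t\arcsin t$ and $\sqrt{1-t^2}$ are even, analytic near $0$ and bounded on $[-1,1]$. Hence $|\kappa(t)-\kappa_4(t)|\le C_0t^6$ on $[-1,1]$, uniformly in $\rho$. Define

$$f(z)=4D^2\sum_i\beta_i\,\kappa(t(z\odot z_i)),\qquad p(z)=4D^2\sum_i\beta_i\,\kappa_4(t(z\odot z_i)),\qquad R=f-p .$$

Each $z\odot z_i$ is uniform on the cube, and Fact A.1 gives $\|t^6\|_2=\|t\|_{12}^6\le(11/D)^3$. By the triangle inequality,

$$\|R\|_2\le4D^2C_0(11/D)^3\sum_i|\beta_i|\le\frac Cd\sum_i|\beta_i| .$$

For $a<b$, substituting $z\odot z_i$ for $z$ in the $i$-th term of $p$ gives

$$\mathbb E\bigl[p(z)z[a]z[b]\bigr]=\mu_{ab}\,s[ab],\qquad\text{where}\quad\mu_{ab}=4D^2\,\mathbb E\bigl[\kappa_4(t(z))\,z[a]z[b]\bigr].$$

The constant and linear terms of $\kappa_4$ contribute nothing to $\mu_{ab}$. Expanding the other two,

$$\mathbb E\bigl[t^2z[a]z[b]\bigr]=2\alpha_a\alpha_b,\qquad\mathbb E\bigl[t^4z[a]z[b]\bigr]=\alpha_a\alpha_b\Bigl(4\alpha_a^2+4\alpha_b^2+12\sum_{l\ne a,b}\alpha_l^2\Bigr).$$

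The last bracket lies in $[0,12/D]$ and $D\ge2$, so

$$4D^2\alpha_a\alpha_b\le\mu_{ab}\le12D^2\alpha_a\alpha_b .$$

In particular, every $\mu_{ab}$ is at least $1$, and $\mu_{12}\le3$. Bessel's inequality for the orthonormal monomials $z[a]z[b]$ now gives $\|p\|_2\ge\|s\|$. Since $y=z[1]z[2]$, we also have $|\mathbb E[yp]|=\mu_{12}|s[12]|\le3|s[12]|$. ∎

**Remark B.3.** Fact A.2 is needed only for the exponential rate. Indexing coordinates by pairs $S,S'$,

$$\|Pv(z)\|^2-\operatorname{tr}P=\sum_{S\ne S'}P_{SS'}\prod_{a\in S\triangle S'}z[a].$$

Each monomial arises from at most $2d$ ordered pairs $(S,S')$. By Cauchy–Schwarz, this polynomial of degree at most four has second moment at most $2d\|P\|_F^2\le2dn=O(d^3)$. Fact A.1 with $q=16$ and Markov's inequality then bound the left side of (B.1) by $O(d^{-8})$. After the union bound over $i$, this suffices for probability $1-d^{-5}$.

### B.2 Completing the Proof of Theorem 2.1

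We first recall the usual computation of the complexity of $\mathcal H_B$:

$$\mathfrak R_n(\mathcal H_B)\le\frac Bn\,\mathbb E\sup_{\|u\|\le1}\Bigl|\sum_i\sigma_i[u^\top x_i]_+\Bigr|\le\frac{2B}n\,\mathbb E\Bigl\|\sum_i\sigma_ix_i\Bigr\|\le2B\sqrt{\frac dn}.\tag{B.3}$$

The first step uses the homogeneity of the relu. For the second, the two one-sided suprema are nonnegative and have the same law, and contraction (Fact A.3) applies to each. The third uses $\|x_i\|^2\le d$.

**Proof of Theorem 2.1(ii) and of the joint statement.** The bound is trivial for $n=1$. For $n\ge2$ we have $\lambda\le n^{-2}\le1/e$, so Lemma 3.1 applies. Its function $h\in\mathcal H_9$ has the same error as $f^{\rm NN}(\cdot\,;\Theta_\lambda)$.

The ramp loss $\ell(t)=\min(1,[1-t]_+)$ is $1$-Lipschitz and satisfies $\mathbf 1(t\le0)\le\ell(t)\le\mathbf 1(t<1)$. Fact A.3 with $\delta=e^{-2d}$, together with (B.3), gives

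$$\operatorname{err}(h)\le36\lambda^{1/4}+36\sqrt{d/n}+\sqrt{d/n}\le73\sqrt{d/n}.$$

The event used here concerns only the fixed class $\mathcal H_9$, so it covers all $m$, $\lambda$ and minimizers at once.

Parts (i) and (ii) hold together with probability at least $1-e^{-c'd}-e^{-2d}$. Since $d\ge c^{-1/2}$, this is at least $1-d^{-5}$ after decreasing $c$ once more. ∎

### B.3 Regression Setting

The same gap holds for the truncated squared loss $\min((y-f(x))^2,1)$, as observed in [18]. This loss equals $1$ whenever $yf(x)\le0$, so the kernel lower bound carries over.

For the upper bound, train with the mean squared loss plus $\lambda\|\Theta\|_F^2$. The network (C.1) below with $T=1$ has objective value $8\lambda$. Every minimizer therefore lies in $\mathcal H_4$ and has training loss at most $8\lambda$. Apply Fact A.3 and (B.3) to the $2$-Lipschitz function $\ell(t)=\min((1-t)^2,1)$. The test loss is at most $8\lambda+33\sqrt{d/n}$ with probability at least $1-e^{-2d}$.

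## C Proof for Section 3

**Proof of Lemma 3.1.** On the support of $\mathcal D$,

$$Ty=\sqrt T\,\bigl[\sqrt T\,x[1]\bigr]_++\sqrt T\,\bigl[-\sqrt T\,x[1]\bigr]_+-\sqrt T\,\bigl[\sqrt T\,x[2]\bigr]_+-\sqrt T\,\bigl[-\sqrt T\,x[2]\bigr]_+ .\tag{C.1}$$

The right side is a network with four units and squared parameter norm $8T$. Pad it with zero units to width $m$. Since $e^{-T}=\lambda$ and $T\ge1$,

$$L_\lambda(\Theta_\lambda)\le\log(1+\lambda)+8\lambda T\le9\lambda T .$$

Both terms of $L_\lambda$ are nonnegative, so each is at most $9\lambda T$ at $\Theta_\lambda$.

The bound on the regularizer gives $\sum_j|w_j|\|u_j\|\le\frac12\|\Theta_\lambda\|_F^2\le9T/2$. Hence $h\in\mathcal H_9$.

An example with $y_ih(x_i)<1$ has logistic loss at least $\log(1+e^{-T/2})\ge\sqrt\lambda/2$. The bound on the mean loss shows that the fraction of such examples is at most $18\sqrt\lambda\,T$. This is at most $36\lambda^{1/4}$, because $T=4\log\lambda^{-1/4}\le2\lambda^{-1/4}$. ∎
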